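\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Almost Proportional Approval Rules\\ with Constant Robustness Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Under PAV, GreedyPAV, and Phragm{\'e}n's sequential rule, a single
  approval can replace the whole winning committee. We show that this
  can be avoided at an arbitrarily small loss of proportionality.
  First, for every $\eps>0$ we give an anonymous, neutral, irresolute
  rule that satisfies EJR+ with the quota raised by a factor of
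  $1+\eps$, and whose robustness level, for adding or removing one
  approval, is bounded by a constant. The constant is exponential in a
  polynomial of $1/\eps$, but it does not depend on the committee size
  or on the numbers of voters and candidates. If both the committee
  size and the number of voters per seat exceed this constant, then at
  most one member needs to be replaced. Second, we show that ties are
  necessary: If the number of candidates is unrestricted, then every
  anonymous resolute rule that approximates justified representation
  within a constant factor has robustness level linear in the
  committee size.
\end{abstract}

\section{Introduction}

We study whether an approval-based multiwinner rule can represent the
voters proportionally and, at the same time, respond to a small change
in the votes with a small change in the committee.

We measure this response by the \emph{robustness level}, introduced by
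Bredereck et al.~\cite{bre} and brought to approval elections by
Gawron and Faliszewski~\cite{gaw}. A rule has robustness level at most
$r$ if, after one approval is added or removed, each committee that
used to win can be turned into one that wins now by replacing at most
$r$ members. Approval voting (AV), which selects the $k$ most approved
candidates and may ignore large minorities, has level $1$.
Proportional approval voting (PAV) and the Chamberlin--Courant rule
(CC) have level $k$, the worst possible~\cite{gaw}. Faliszewski,
Gawron, and Kusek~\cite{fgk,fgk-full} proved the same for GreedyCC,
GreedyPAV, and Phragm{\'e}n's sequential rule, and pointed to the
pattern that rules aiming at proportionality or diversity tend to have
level $k$.

These results concern particular rules, so they do not say if the
pattern is forced. To ask this question, we need an axiom. We use
EJR+~\cite{bri}, a strengthening of extended justified representation
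(EJR)~\cite{azi-jr}. It gives a guarantee to groups of at least
$\ell n/k$ out of $n$ voters, for each $\ell$. Its relaxation
$\alpha$-EJR+ gives the same guarantee to groups of at least
$\alpha\ell n/k$ voters.

\paragraph{Our Contribution.}
Our main result, Theorem~\ref{thm:main}, says that for each $\eps>0$
some irresolute rule satisfies $(1+\eps)$-EJR+ and has robustness
level bounded by a constant $\rho$ that depends on $\eps$ only. The
bound holds for every election and every single added or removed
approval. If $k\geq\rho$ and $n\geq\rho k$, then the rule is as robust
as AV. For fixed $\eps$, a winning committee can be found, and
maintained as the approvals change, in polynomial time. Our $\rho$ is
$2^{O(\eps^{-2}\log(2/\eps))}$, so the theorem shows what is possible
and does not offer a rule for practical use.

It is easy to repair a proportional committee after one change if we
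may add a member. The difficulty lies in getting the seats back. With
$\alpha>2$ there would be room to keep an outdated proportional set
while a fresh one is being brought in. With $\alpha=1+\eps$ there are
only about $\eps k$ spare seats, so we have to turn the old set into a
new one piece by piece, in $O(k)$ steps, without ever losing
proportionality. We use two arguments for this. For groups that
deserve many seats, we show that local optima of a truncated PAV score
are almost globally optimal, so repairs along the way are small. For
each of the constantly many remaining values of $\ell$, we show that a
greedy solution can be taken apart while its successor is being built,
and that the two together need hardly more seats than we reserved for
one.

The rule uses its ties to stay close to the incumbent committee.
Theorem~\ref{thm:resolute} shows that it has to: For each constant
$\alpha$, an anonymous resolute rule that satisfies even the much
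weaker axiom $\alpha$-JR has robustness level $\Omega(k)$. The proof
uses elections with a very large number of candidates. For the greedy
rules, allowing ties does not affect the robustness level~\cite{fgk}.
For the best anonymous $(1+\eps)$-EJR+ rule, it takes the level from
linear to constant.

\paragraph{Related Work.}
The closest work is that of Kehne, Schmidt-Kraepelin, and
Sornat~\cite{keh}. They give randomized EJR+ rules whose output
distribution moves by $\widetilde O(k^3/n)$ in total variation when
one vote changes. They also note that recomputing PAV only when needed
replaces $O(k^3\log k/n)$ members per step on average. Earlier,
Kraiczy and Elkind~\cite{kra} showed that the outcomes of local-search
PAV retain EJR when a fraction of order $1/k^2$ of the voters is added
or removed. These results concern exact axioms, but they need $n$ to
be much larger than $k$ and they allow the whole committee to be
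replaced in one step. Dong and Peters~\cite{don-dyn} maintain
proportional committees when the candidates, rather than the
approvals, come and go. Zech et al.~\cite{zec} study the complexity of
finding a winning committee close to the previous one.

Dong et al.~\cite{don-rec} ask if proportional committees of a fixed
election can be transformed into each other one member at a time. They
connect arbitrary JR committees through $2$-JR ones, show that this
factor is optimal, and connect arbitrary EJR committees through
$4$-EJR ones. They also connect the outputs of several standard rules
through JR committees. Our Lemma~\ref{lem:chain} is a result of this
kind for $(1+\eps)$-EJR+ and suitably chosen sets, and our
Lemma~\ref{lem:refine} builds on their idea of removing members one by
one and repairing greedily.

The sets that we maintain combine local-search PAV~\cite{azi-ls} with
the greedy justified candidate rule~\cite{bri}. Rebuilding a solution
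in the background is a classic way to get worst-case bounds for
dynamic problems~\cite{ove}, and Solomon and Solomon~\cite{sol}
combined it with reconfiguration in the case of matchings. Our lower
bound adapts the Ramsey-type arguments used by Yoshida and
Zhou~\cite{yos} for matchings and by Berger et al.~\cite{ber} for task
assignment.

\section{Preliminaries}

We let $[t]=\{1,\ldots,t\}$ and we denote the set of positive integers
by $\mathbb{N}_+$.

\subsection{Approval Elections and Multiwinner Rules}

An election $E=(C,V)$ consists of a set $C$ of $m$ candidates and a
collection $V$ of $n\geq1$ voters, where voter $v$ approves the
candidates in $A(v)\subseteq C$. The voters who approve $c$ are the
\emph{supporters} of $c$. For $S\subseteq C$, we call
$u_v(S)=|A(v)\cap S|$ the number of \emph{representatives} of $v$ in
$S$. A rule $\calR$ maps an election $E$ and a committee size
$k\in[m]$ to a nonempty family $\calR(E,k)$ of size-$k$ subsets of
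$C$. It is \emph{resolute} if this family always has one member,
\emph{anonymous} if the order of the voters is irrelevant, and
\emph{neutral} if renaming the candidates renames the outcome
accordingly.

A \emph{weight function} is a nonincreasing function
$\lambda\colon\mathbb{N}_+\to[0,1]$. For $S\subseteq C$ and
$c\notin S$, we let:
\[
  \lambda\hbox{-}\score_E(S)=\sum_{v\in V}\sum_{j=1}^{u_v(S)}\lambda(j),
  \qquad
  \gain^\lambda_E(c,S)=\sum_{v\colon c\in A(v)}\lambda(u_v(S)+1).
\]
The gain is the increase in the score caused by adding $c$ to $S$. It
can only decrease as $S$ grows. PAV selects the committees with the
highest score for $\lambda(j)=1/j$. We say that $S$ is
\emph{$(\lambda,x)$-stable} in $E$ if $\gain^\lambda_E(c,S)<x$ for
each $c\notin S$. Supersets of $(\lambda,x)$-stable sets are
$(\lambda,x)$-stable.

\begin{definition}
  Let $\alpha\geq1$. A size-$k$ committee $W$ satisfies
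  \emph{$\alpha$-EJR+} if for each $c\notin W$ and each
  $\ell\in\mathbb{N}_+$, fewer than $\alpha\ell n/k$ supporters of $c$
  have fewer than $\ell$ representatives in $W$. It satisfies
  \emph{$\alpha$-JR} if this holds for $\ell=1$. A rule satisfies an
  axiom if all its winning committees do.
\end{definition}

For $\alpha=1$ these are EJR+~\cite{bri} and justified representation
(JR)~\cite{azi-jr}. PAV satisfies EJR+~\cite{bri}. Let
$\lambda_\ell(j)=1/\ell$ for $j\leq\ell$ and $\lambda_\ell(j)=0$ for
$j>\ell$. Then $W$ satisfies $\alpha$-EJR+ exactly if it is
$(\lambda_\ell,\alpha n/k)$-stable for every $\ell$.

\subsection{Robustness of Multiwinner Voting Rules}

An \emph{operation} either adds one approval to one vote
(\textsc{Add}) or removes one approval from one vote
(\textsc{Remove}).

\begin{definition}[\cite{bre,gaw}]
  Fix a committee size $k$ and an operation type \textsc{Op}. The
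  \textsc{Op}-robustness level of $\calR$ is the least $r$ with the
  following property: Whenever $E'$ results from $E$ by one operation
  of type \textsc{Op} and $W\in\calR(E,k)$, some $W'\in\calR(E',k)$
  satisfies $|W\setminus W'|\leq r$.
\end{definition}

The two operations undo each other, so for a resolute rule the two
levels are equal~\cite[Proposition~1]{fgk}. In~\cite{fgk} the
definition is limited to elections with $m\geq2k$. Our results hold
with or without this convention.

\section{Robustness Level: Rules with Ties}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
  For each $\eps\in(0,1]$ there is an integer
  $\rho=2^{O(\eps^{-2}\log(2/\eps))}$ and an anonymous, neutral,
  irresolute rule $\calR$ such that:
  \begin{enumerate}
  \item $\calR$ satisfies $(1+\eps)$-EJR+.
  \item For every committee size $k$, both robustness levels of
    $\calR$ are at most $\rho$. If $k\geq\rho$, then on elections with
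    at least $\rho k$ voters they are at most $1$.
  \item For fixed $\eps$, there is an algorithm that finds a winning
    committee in polynomial time and then, receiving operations one by
    one, maintains a winning committee within the above bounds, in
    polynomial time per operation.
  \end{enumerate}
\end{theorem}

We will associate with each election certain proportional sets, of
size somewhat below $k$, that we call canonical. In
Sections~\ref{sec:large} and~\ref{sec:small} we show how to move
gradually from a canonical set of one election to a canonical set of a
nearby one. In Section~\ref{sec:rule} we show how to do so while the
election keeps changing, and we define the rule.

\subsection{Setup}

We use the following constants, which depend on $\eps$ only:
\[
  \eta=\frac{1}{\lceil20/\eps\rceil},\qquad L=\eta^{-2},\qquad
  M=40\eta^{-3},\qquad T=M^{L+2},\qquad \rho=48\eta^{-3}T.
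\]
For $k<\rho$ we let $\calR$ be PAV. It satisfies EJR+, it cannot
replace more than $k$ members, and for fixed $\eps$ it can be computed
in polynomial time by trying all committees. From now on we fix
$k\geq\rho$, the candidate set, and the number $n$ of voters, and we
let:
\begin{align*}
  \kappa&=\frac{k}{1+16\eta}, & q&=\frac{n}{\kappa}, &
  Q&=(1+2\eta)q, & b&=\lfloor\eta^3\kappa\rfloor,\\
  h&=\max(1,\lfloor1/Q\rfloor), & K&=h+L, &
  \beta&=\frac{1}{hq}, & d&=\lfloor b/\beta\rfloor.
\end{align*}
Here $\kappa$ is the number of seats that we plan to use, $q$ is the
corresponding quota, and $Q$ is the quota that we will guarantee. We
will modify sets in batches of $b$ candidates and revise our plan
every $d$ operations. The number $h$ differs from $1$ only if there
are fewer voters than seats. Since $\eta\leq\eps/20$, $\kappa\geq k/2$,
and $h\geq\max(1,1/(2Q))$, we have:
\begin{equation}\label{eq:par}
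  Q\leq(1+\eps)\frac nk,\qquad
  1\leq\frac{\eta^3k}{4}\leq b\leq\eta^3\kappa,\qquad
  \beta\leq\min\Big(3,\frac kn\Big).
\end{equation}

Let $\lambda_*(j)=1/\max(j,K)$ be the truncated PAV weight function,
and let $\Lambda=\{\lambda_h,\ldots,\lambda_{K-1},\lambda_*\}$. We say
that a set is \emph{good} in an election if it is $(\lambda,Q)$-stable
for each $\lambda\in\Lambda$. These $L+1$ conditions are all we need.

\begin{lemma}\label{lem:good}
  A size-$k$ committee that contains a good set satisfies
  $(1+\eps)$-EJR+.
\end{lemma}
\begin{proof}
  The committee is itself good. By~\eqref{eq:par}, it suffices to show
  that it is $(\lambda_\ell,Q)$-stable for each $\ell$. For
  $h\leq\ell<K$ this holds by definition, and for $\ell\geq K$ it
  follows from $\lambda_\ell\leq\lambda_*$. If $\ell<h$, then $h>1$
  and $1/h\geq Q$. By $(\lambda_h,Q)$-stability, each supporter of a
  nonmember has at least $h$ representatives, so all
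  $\lambda_\ell$-gains are zero.
\end{proof}

To keep track of the seats, we define:
\[
  \cost^\lambda_E(S)=|S|+\frac{n-\lambda\hbox{-}\score_E(S)}{q}.
\]
In superscripts we write $\ell$ for $\lambda_\ell$ and $*$ for
$\lambda_*$, and we omit the election when it is clear. Note that
$\cost^\ell(S)=|S|+\frac1q\sum_v\max(0,1-u_v(S)/\ell)$. Intuitively,
this counts the seats already taken and those that the voters with
fewer than $\ell$ representatives may still claim. We have:
\begin{gather}
  \cost^\lambda(S\cup\{c\})=\cost^\lambda(S)+1-\gain^\lambda(c,S)/q
  \quad\text{for } c\notin S,\label{eq:add}\\
  |S|\leq\cost^1(S)\leq\cost^2(S)\leq\cdots.\label{eq:mono}
\end{gather}
In particular, adding a candidate raises a cost by at most $1$, and
does not raise it if the gain is at least $q$.

Two elections are \emph{close} if one results from the other by at
most $d$ operations. An operation changes a $\lambda$-score by at most
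$\lambda(1)$, and $d\beta\leq b$. Thus for close $E$ and $E'$ and for
each set $S$:
\begin{equation}\label{eq:close}
  |\cost^\lambda_E(S)-\cost^\lambda_{E'}(S)|\leq b
  \qquad\text{for } \lambda\in\Lambda\cup\{\lambda_K\}.
\end{equation}
Given a pair $E,E'$, we call a set \emph{$\lambda$-safe} if it is
$(\lambda,(1+\eta)q)$-stable in at least one of these two elections,
and \emph{safe} if it is $\lambda$-safe for each $\lambda\in\Lambda$.
Both properties pass to supersets.

A \emph{walk} of length $N$ is a sequence $Z_0,\ldots,Z_N$ of sets,
where each step adds or removes at most one candidate. To \emph{cut} a
walk is to split it into at least one and at most $N/b+1$ consecutive
pieces, each of length at most $b$.

\subsection{Groups That Deserve Many Seats}\label{sec:large}

We start with $\lambda_*$. We call a set $S$ \emph{lean} if
$\gain^*(c,S\setminus\{c\})\geq q$ for each $c\in S$. A \emph{base} is
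a lean set that is $(\lambda_*,(1+\eta^2)q)$-stable. Starting from any
set, we can find a base by the following \emph{local search}:
\begin{enumerate}
\item[] If the current set is not lean, then remove a member that
  witnesses this. Otherwise, add a candidate whose $\lambda_*$-gain is
  at least $(1+\eta^2)q$. Repeat until neither is possible.
\end{enumerate}
By~\eqref{eq:add}, each step decreases $\cost^*$, and each addition
decreases it by at least $\eta^2$. The point of truncating the PAV
weights is that every base is then almost globally optimal.

\begin{lemma}\label{lem:base}
  In every election, each lean set $S$ satisfies
  $|S|\leq\cost^K(S)\leq\kappa$, and each base $H$ satisfies
  $\cost^*(H)\leq\min_{S\subseteq C}\cost^*(S)+2\eta^2\kappa$.
\end{lemma}
\begin{proof}
  If $S$ is lean, then:
  \[
    q|S|\leq\sum_{c\in S}\gain^*(c,S\setminus\{c\})
    =\sum_{v\in V}\frac{u_v(S)}{\max(u_v(S),K)}
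    =\lambda_K\hbox{-}\score(S).
  \]
  Hence $\cost^K(S)\leq n/q=\kappa$, and~\eqref{eq:mono} gives the
  first claim.

  Now let $H$ be a base and let $S$ minimize $\cost^*$.
  By~\eqref{eq:add}, $S$ is lean, so both sets have size at most
  $\kappa$. For each $c\in C$, let
  $\pi(c)=\sum_{v\colon c\in A(v)}\lambda_*(u_v(H)+1)$. For
  $c\notin H$ we have $\pi(c)<(1+\eta^2)q$. For $c\in H$ we have
  $\pi(c)\geq(1-\eta^2)q$, because $H$ is lean,
  $\lambda_*(j+1)\geq(1-1/K)\lambda_*(j)$ for all $j$, and
  $K\geq\eta^{-2}$. As $\lambda_*$ is nonincreasing, we get:
  \begin{align*}
    \lambda_*\hbox{-}\score(S)-\lambda_*\hbox{-}\score(H)
    &\leq\sum_{v\in V}\big(u_v(S)-u_v(H)\big)\lambda_*(u_v(H)+1)\\
    &=\sum_{c\in S\setminus H}\pi(c)-\sum_{c\in H\setminus S}\pi(c)\\
    &\leq q(|S|-|H|)+\eta^2q(|S|+|H|).
  \end{align*}
  Dividing by $q$ gives $\cost^*(H)-\cost^*(S)\leq2\eta^2\kappa$.
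\end{proof}

The sets visited by the local search need not be stable. However, if
the search starts near the optimum, then each of them can be made
stable with few additions.

\begin{lemma}\label{lem:top}
  Let $E$ and $E'$ be close and let $H$ be a base in $E$. There is a
  walk of length at most $Mk$ from $H$ to a base in $E'$, such that
  each of its sets $X$ is $\lambda_*$-safe and satisfies
  $\cost^K_{E'}(X)\leq(1+10\eta)\kappa$.
\end{lemma}
\begin{proof}
  All costs and gains in this proof refer to $E'$. We run the local
  search in $E'$, starting from $H$. By Lemma~\ref{lem:base}
  and~\eqref{eq:close}, $\cost^*(H)$ exceeds the minimum by at most
  $2\eta^2\kappa+2b\leq4\eta^2\kappa$, and so the same holds for each
  visited set. Thus the search makes at most $4\kappa$ additions and,
  as $|H|\leq\kappa$, at most $5\kappa$ removals.

  Each visited set $Z$ satisfies $\cost^K(Z)\leq\kappa+b$. For $H$
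  this follows from Lemma~\ref{lem:base} and~\eqref{eq:close}.
  Removals decrease $\cost^K$, because $\lambda_K\leq\lambda_*$.
  Additions are applied to lean sets only, so after each of them
  $\cost^K$ is at most $\kappa+1$.

  We cut the walk formed by the search. For each endpoint $Z$ of a
  piece, we define a $\lambda_*$-safe set $\widehat Z\supseteq Z$. The
  first and the last endpoint are bases in $E$ and in $E'$,
  respectively, and for them we take $\widehat Z=Z$. For the other
  ones, we keep adding a candidate with $\lambda_*$-gain at least
  $(1+\eta)q$, as long as there is one. Each such addition decreases
  $\cost^*$ by at least $\eta$, so
  $|\widehat Z\setminus Z|\leq4\eta\kappa$.

  We replace a piece that leads from $Z$ to $Z'$ with a walk that
  grows $\widehat Z$ to $\widehat Z\cup\widehat{Z'}$ and then shrinks
  it to $\widehat{Z'}$. Each set $X$ on the way contains $\widehat Z$
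  or $\widehat{Z'}$, so it is $\lambda_*$-safe. It consists of $Z$ or
  $Z'$ and at most $b+8\eta\kappa$ other candidates, so
  $\cost^K(X)\leq\kappa+2b+8\eta\kappa\leq(1+10\eta)\kappa$. In
  particular, $|\widehat Z\cup\widehat{Z'}|\leq k$, so each
  replacement has at most $k$ steps. By~\eqref{eq:par}, there are at
  most $9k/b+1\leq M$ pieces.
\end{proof}

\subsection{Groups That Deserve Few Seats}\label{sec:small}

We handle the remaining functions in $\Lambda$ greedily. An
\emph{$\ell$-completion} of a set $Z$ is any set obtained from $Z$ by
repeatedly adding a candidate whose $\lambda_\ell$-gain is at least
$q$, until there is none. An $\ell$-completion is
$(\lambda_\ell,q)$-stable, and none of the additions raises
$\cost^\ell$.

\begin{definition}
  A set is \emph{canonical} in an election if it can be obtained from
  a base by taking $\ell$-completions for $\ell=K-1,K-2,\ldots,h$, in
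  this order.
\end{definition}

Canonical sets are good. By Lemma~\ref{lem:base} and~\eqref{eq:mono},
their size is at most $\kappa$.

The next lemma turns a walk into a walk between $\ell$-completions of
its ends. Similar sets may have very different completions, so we
cannot just complete each set separately. Instead, we withdraw the old
greedy choices one by one, and before each withdrawal we make the new
choices that it calls for. The new choices remain justified as further
old ones leave.

\begin{lemma}\label{lem:refine}
  Let $E$ and $E'$ be close and let $h\leq\ell<K$. Let
  $Z_0,\ldots,Z_N$ be a walk with $\cost^\ell_{E'}(Z_i)\leq B$ for all
  $i$, where $B+4b\leq k$, and let $S$ be an $\ell$-completion of
  $Z_0$ in $E$. There is a walk of length at most $4k(N/b+1)$ from $S$
  to an $\ell$-completion of $Z_N$ in $E'$, such that each of its sets
  $X$ contains some $Z_i$, is $\lambda_\ell$-safe, and satisfies
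  $\cost^\ell_{E'}(X)\leq B+4b$.
\end{lemma}
\begin{proof}
  Unless we say otherwise, costs, gains, and completions refer to
  $\lambda_\ell$ and $E'$. We cut the given walk and consider one
  piece, leading from $Z$ to $Z'$. It suffices to show that from each
  completion of $Z$, in $E$ or in $E'$, we can reach a completion of
  $Z'$ in $E'$ in at most $4k$ steps, through sets with the required
  properties. The lemma follows by concatenating these walks.

  Let the completion of $Z$ be formed by adding $y_1,\ldots,y_a$, in
  this order, and let $Y_j=\{y_1,\ldots,y_j\}$. These additions do not
  raise the cost in the election where they were made.
  Using~\eqref{eq:close} twice if this election is $E$, we obtain:
  \begin{equation}\label{eq:old}
    \cost(Z\cup Y_j)\leq B+2b\qquad\text{for } j=0,\ldots,a.
  \end{equation}

  Let $U=Z\cup Z'$, and note that $U\setminus Z$ and $U\setminus Z'$
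  have at most $b$ elements each. We form lists of candidates, which
  we also treat as sets. The list $P_{a+1}$ is empty. For
  $j=a,a-1,\ldots,0$, we compute a completion $X_j$ of
  $U\cup Y_j\cup P_{j+1}$, and we obtain $P_j$ by appending the added
  candidates, in order, to $P_{j+1}$. Thus $X_j=U\cup Y_j\cup P_j$.
  Finally, we compute a completion of $Z'\cup P_0$ and we obtain $P$
  by appending the added candidates to $P_0$. Our walk passes through
  the following sets:
  \[
    Z\cup Y_a\;\subseteq\;X_a\;\subseteq\;X_{a-1}\cup\{y_a\}
    \;\supseteq\;X_{a-1}\;\subseteq\;\cdots\;\supseteq\;X_0
    \;\subseteq\;U\cup P\;\supseteq\;Z'\cup P.
  \]
  It first adds the missing members of $U$, and it always adds members
  of $P$ in the order of the list. Each set on the walk contains one
  of the completions $Z\cup Y_a,X_a,\ldots,X_0,Z'\cup P$. Hence it is
  $\lambda_\ell$-safe and it contains $Z$ or $Z'$.

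  Consider a candidate on the list $P_j$. When it was appended, its
  gain was at least $q$ with respect to a set that did not contain it,
  but contained $U$, $Y_j$, and all the earlier candidates on the
  list. Its gain with respect to any subset of this set is at least
  $q$ too. This has two consequences:
  \begin{enumerate}
  \item If we add the members of $P_j$, in order, to $Z\cup Y_j$, then
    no addition raises the cost. By~\eqref{eq:old},
    $\cost(Z\cup Y_j\cup P')\leq B+2b$ for each prefix $P'$ of $P_j$.
  \item If we add the members of $P_0$, in order, to $Z'$, then each
    has gain at least $q$. Thus $Z'\cup P$ is a completion of $Z'$,
    and $\cost(Z'\cup P')\leq B$ for each prefix $P'$ of $P$.
  \end{enumerate}
  Up to $X_0$, each set on our walk consists of a set
  $Z\cup Y_j\cup P'$ as in the first item and at most $b+1$ other
  candidates (members of $U\setminus Z$ and possibly $y_{j+1}$). Each
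  later set consists of a set $Z'\cup P'$ as in the second item and at
  most $b$ other candidates. So all costs are at most
  $B+3b+1\leq B+4b$.

  The walk makes at most $b+|P|$ additions and $a+b$ removals. By the
  cost bounds and~\eqref{eq:mono}, we have $a\leq k$ and $|P|\leq k$,
  so there are at most $4k$ steps.
\end{proof}

Each use of Lemma~\ref{lem:refine} takes up $4b$ seats and multiplies
our bound on the length by a constant. We can afford this because only
$L$ values of $\ell$ remain.

\begin{lemma}\label{lem:chain}
  Let $E$ and $E'$ be close and let $X_0$ be canonical in $E$. There
  are safe sets $X_1,\ldots,X_t$, where $1\leq t\leq T$, such that
  $X_t$ is canonical in $E'$ and
  $|X_{j-1}\cup X_j|\leq(1+15\eta)\kappa$ for each $j\in[t]$.
\end{lemma}
\begin{proof}
  We apply Lemma~\ref{lem:top} to the base from which $X_0$ was
  obtained. Then, for $\ell=K-1,\ldots,h$, we apply
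  Lemma~\ref{lem:refine} to the current walk and to the
  $\ell$-completion used in forming $X_0$. By~\eqref{eq:mono}, the
  bound on $\cost^{\ell+1}_{E'}$ for the current walk serves as $B$.
  The bound never exceeds
  $(1+10\eta)\kappa+4bL\leq(1+14\eta)\kappa\leq k$, so the lemma
  always applies. If a walk has length at most $xk$, where $x\geq1$,
  then the next one has length at most
  $4k(4\eta^{-3}x+1)\leq Mxk$.

  The final walk leads from $X_0$ to a canonical set of $E'$ and has
  length at most $M^{L+1}k$. Each of its sets has size at most
  $(1+14\eta)\kappa$ and contains a set from each of the earlier
  walks, so it is safe. We cut this walk into $t$ pieces, where
  $t\leq4\eta^{-3}M^{L+1}+1\leq T$, and we let $X_j$ be the end of the
  $j$-th piece. Then
  $|X_{j-1}\cup X_j|\leq|X_j|+b\leq(1+15\eta)\kappa$.
\end{proof}

\subsection{The Rule}\label{sec:rule}

By the time we use the sets from Lemma~\ref{lem:chain}, the election
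will have changed again. To \emph{patch} a set in an election, we keep
adding a candidate whose $\lambda$-gain is at least $Q$ for some
$\lambda\in\Lambda$, until the set is good. We need two facts:
patching is cheap after each single operation, and it uses few seats
in total.

\begin{lemma}\label{lem:one}
  If $Y$ is good before an operation, then patching it after the
  operation adds at most one candidate.
\end{lemma}
\begin{proof}
  Let the operation concern voter $v$ and candidate $c$. If
  $c\notin Y$, then only the gains of $c$ change, so only $c$ can be
  added. If $c\in Y$ and the approval is added, then no gain
  increases. Suppose that $c\in Y$ and the approval is removed. Only
  the candidates approved by $v$ may have higher gains than before.
  Once one of them is added, every voter has at least as many
  representatives as before the operation, so the set is good again.
\end{proof}

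A \emph{history} is a sequence $F_0,F_1,\ldots$ of elections, each
obtained from the previous one by a single operation. We refer to
$F_s$ as the election at time $s$.

\begin{lemma}\label{lem:patch}
  Let $s\leq s'\leq s''\leq s+3d$ and let $X$ be safe for the pair
  $F_s,F_{s'}$. Suppose that we patch $X$ at time $s''$, and we patch
  the resulting set again after each further operation. Then, up to
  time $s+3d$, at most $3\eta^2\kappa$ candidates are added in total.
\end{lemma}
\begin{proof}
  For each voter $v$, let $\bar u_v$ be the larger of the values that
  $u_v(X)$ takes in $F_s$ and in $F_{s'}$. We call an approval in the
  current election \emph{new} if it is absent from at least one of
  $F_s$ and $F_{s'}$. The \emph{damage} of the current set
  $Y\supseteq X$ is:
  \[
    \sum_{v\in V}\max\big(0,\bar u_v-u_v(Y)\big)
    +\big(\text{the number of new approvals for candidates outside }Y\big).
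  \]
  At time $s''$, before patching, the damage is at most the number of
  voter--candidate pairs on which $F_s$, $F_{s'}$, and $F_{s''}$ do
  not all agree, so it is at most $s''-s$. Each later operation raises
  it by at most $1$, and adding a candidate never raises it. Thus up
  to time $s+3d$ the additions can decrease the damage by at most $3d$
  in total.

  Suppose that we add $c$ because its $\lambda$-gain is at least
  $Q=(1+2\eta)q$. Consider the supporters $v$ of $c$ whose approval
  for $c$ is not new and who have $u_v(Y)\geq\bar u_v$. Each of them
  contributes no more to this gain than to $\gain^\lambda(c,X)$ in
  $F_s$, and likewise in $F_{s'}$. As $X$ is $\lambda$-safe, together
  they contribute less than $(1+\eta)q$. The other supporters
  contribute more than $\eta q$ in total and at most $1/h$ each, so
  there are more than $\eta qh=\eta/\beta$ of them. Adding $c$
  decreases the damage by at least $1$ for each of them. Hence there
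  are at most $3d\beta/\eta\leq3b/\eta\leq3\eta^2\kappa$ additions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By~\eqref{eq:par} and $k\geq\rho$, we have
  $b/\beta\geq\eta^3k/12\geq4T$. So $d\geq2T$ and
  $d\geq b/(2\beta)\geq\eta^3k/(8\beta)$. Let
  $r=\lceil2Tk/d\rceil$. Then:
  \[
    \frac{2Tk}{d}\leq16\eta^{-3}T\beta=\frac{\rho\beta}{3}
    \leq\min\Big(\rho,\frac{\rho k}{3n}\Big).
  \]
  Thus $r\leq\rho$, and $r=1$ if $n\geq\rho k$. We first give a
  procedure that follows a history and maintains a size-$k$ committee
  $W$, together with a good set $Y\subseteq W$, while replacing at
  most $r$ members per operation. Then we derive the rule from it.

  \medskip\noindent\emph{The procedure.}
  Let $E_i=F_{id}$ for $i\geq0$, and let $E_{-1}=F_0$. At time $0$, we
  choose a canonical set $S_{-1}$ of $F_0$, we let $Y=S_{-1}$, and we
  choose a size-$k$ committee $W\supseteq Y$.

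  For $i\geq0$, \emph{epoch} $i$ consists of the $d$ operations that
  lead from $E_i$ to $E_{i+1}$. At its start, we have a canonical set
  $S_{i-1}$ of $E_{i-1}$. We choose sets $X_1,\ldots,X_t$ as in
  Lemma~\ref{lem:chain}, for the pair $E_{i-1},E_i$ and for
  $X_0=S_{i-1}$, and we let $S_i=X_t$. The epoch has $t$ consecutive
  \emph{stages}. At the start of stage $j$, we obtain a set $Y'$ by
  patching $X_j$ in the current election. After each operation within
  the stage, we do the following:
  \begin{enumerate}
  \item We patch $Y$ and $Y'$.
  \item We insert into $W$ exactly $r$ members of
    $(Y\cup Y')\setminus W$, or all of them if there are fewer, giving
    priority to those from $Y$. We remove equally many members of $W$
    that lie outside $Y\cup Y'$.
  \item If now $Y'\subseteq W$, then we replace $Y$ with $Y'$ and the
    stage ends.
  \end{enumerate}
  From the end of stage $t$ to the end of the epoch, we perform only
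  the first two steps, omitting $Y'$.

  \medskip\noindent\emph{Correctness.}
  We show by induction that the procedure never gets stuck and that
  each epoch completes all its stages. Suppose that this holds before
  epoch $i$. During stage $j$ of this epoch, $Y$ and $Y'$ are patched
  versions of $X_{j-1}$ and $X_j$. The sets $X_1,\ldots,X_t$ are safe
  for the pair $E_{i-1},E_i$. The set $X_0$ is safe for the pair
  $E_{i-2},E_{i-1}$, or for the pair $F_0,F_0$ if $i=0$. In each case,
  patching begins no earlier than at the second election of the pair,
  and epoch $i$ ends at most $3d$ operations after the first one. By
  Lemmas~\ref{lem:chain} and~\ref{lem:patch}, we have:
  \[
    |Y\cup Y'|\leq(1+15\eta)\kappa+6\eta^2\kappa\leq(1+16\eta)\kappa=k.
  \]
  In the same way, $|Y|\leq k$ after stage $t$. So in the second step
  there are always enough members to remove. By Lemma~\ref{lem:one},
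  $Y$ receives at most one candidate per operation, so the second step
  restores $Y\subseteq W$.

  Within a stage, the set $W\cap(Y\cup Y')$ never loses a member, and
  it grows by at least $r$ with each operation that does not end the
  stage. Hence a stage takes at most $k/r+1$ operations, and all the
  stages together take at most $Tk/r+T\leq d$. This completes the
  induction.

  \medskip\noindent\emph{The rule.}
  We let $\calR(E,k)$ consist of all the committees that the procedure
  may hold at the end of some finite history whose last election is
  $E$, for some way of making the choices that we left open. This
  family is nonempty, because $E$ alone is a history. The rule is
  anonymous and neutral, because the procedure does not refer to names
  and we allow all choices. Each winning committee contains a good
  set, so Lemma~\ref{lem:good} gives the first claim of the theorem.

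  Let $W\in\calR(E,k)$ and let $E'$ result from $E$ by one operation.
  We take a history and a run of the procedure that end in $E$ and
  $W$, we append $E'$, and we continue the run. This gives
  $W'\in\calR(E',k)$ with $|W\setminus W'|\leq r$, which proves the
  second claim.

  For the third claim, we run the procedure and store each canonical
  set together with the base and the additions that produced it. We
  find the first base by local search from the empty set. Every
  $\lambda_*$-score is at most $n(1+\ln m)$, so this search makes at
  most $\eta^{-2}\kappa(1+\ln m)$ additions, and no more removals. The
  proofs of Lemmas~\ref{lem:top}--\ref{lem:chain} construct walks of
  length at most $Tk$ by evaluating gains, and patching is greedy too.
  For fixed $\eps$, all this takes polynomial time.
\end{proof}

\section{Robustness Level: Resolute Rules}

One may hope to break the ties in Theorem~\ref{thm:main} once and for
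all, for example by using a fixed order of the candidates. We show
that no anonymous way of doing so keeps the robustness level constant.
The idea is to arrange the voters and the candidates along a line. A
few operations suffice to shift the whole election by one position,
and Ramsey's theorem provides names for the candidates under which the
committee shifts as well.

\begin{theorem}\label{thm:resolute}
  Let $\alpha\geq1$ and $g=\lceil2\alpha\rceil$. Let $\calR$ be an
  anonymous resolute rule, defined for all numbers of candidates, that
  satisfies $\alpha$-JR. For each committee size $k$, both robustness
  levels of $\calR$ are at least $\frac{k-g+1}{4g(g-1)}$.
\end{theorem}
\begin{proof}
  Let $r$ be the common value of the two levels. We take $n=2k$
  voters, we let $s=n+g-1$, and we use the candidate set $[m]$, for a
  large $m\geq2k$. For a sequence $x=(x_1,\ldots,x_s)$ of candidates
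  with $x_1<\cdots<x_s$, let $E_x$ be the election where the $i$-th
  voter approves $\{x_i,\ldots,x_{i+g-1}\}$. The \emph{pattern} of $x$
  is the set of positions $j\in[s]$ such that $x_j$ belongs to the
  winning committee of $E_x$.

  The patterns color the $s$-element subsets of $[m]$ with at most
  $2^s$ colors. By Ramsey's theorem~\cite{ram}, if $m$ is large enough
  then some $(s+1)$-element set has all its $s$-element subsets of the
  same color. So there are $x_1<\cdots<x_{s+1}$ such that
  $x=(x_1,\ldots,x_s)$ and $x'=(x_2,\ldots,x_{s+1})$ have the same
  pattern $P$. Let $W$ and $W'$ be the winning committees of $E_x$ and
  $E_{x'}$. Up to the order of the voters, $E_{x'}$ results from $E_x$
  by changing the first vote to $\{x_{n+1},\ldots,x_{n+g}\}$. This
  takes at most $2g$ operations, so anonymity gives
  $|W\setminus W'|\leq2gr$.

  For $g\leq j\leq n$, candidate $x_j$ has $g\geq\alpha n/k$
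  supporters, and they approve only candidates at positions
  $j-g+1,\ldots,j+g-1$. By $\alpha$-JR, one of these positions is in
  $P$. Thus $P$ meets every interval of $2g-1$ positions in $[s]$. The
  set $[s]\setminus P$ has at least $k+g-1$ elements, so it consists
  of at least $\frac{k+g-1}{2g-2}$ maximal intervals. All but at most
  one of them are directly followed by a position $j\in P$. For each
  such $j$ we have $x_j\in W$, whereas $x_j\notin W'$, because $x_j$
  has position $j-1\notin P$ in $x'$. Hence:
  \[
    2gr\geq\frac{k+g-1}{2g-2}-1=\frac{k-g+1}{2(g-1)}.\qedhere
  \]
\end{proof}

In particular, every anonymous resolute rule that satisfies JR has
robustness levels at least $(k-1)/8$.

\section{Summary}

We have shown that the instability of PAV and of the greedy rules is
not forced by approximate proportionality. For each $\eps>0$, a rule
with ties can satisfy $(1+\eps)$-EJR+ and have constant robustness
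level on all elections, whereas for anonymous resolute rules the level
must be linear in the committee size.

Our construction needs spare seats, so it says nothing about $\eps=0$.
It fills these seats arbitrarily, so it does not ensure Pareto
optimality. It would be good to know if the robustness level can be
made polynomial in $1/\eps$. Our lower bound relies on a Ramsey number
of candidates, and we do not know what resolute rules can achieve when
the number of candidates is polynomial in $k$.

\end{document}
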